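# How Many Fock Builds Does It Take to Improve a Kohn–Sham Hamiltonian?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation trains a Hamiltonian model with a teacher that spends a few Fock builds on a prediction and returns a better one. Existing guarantees assume such a teacher or hold in an unspecified neighborhood of the solution. We determine when one exists. Suppose the prediction has HOMO–LUMO gap $\delta$ and spectral-norm error at most $R<\delta/2$, and the interaction is a positive kernel of norm at most $k$. Then $\lceil b_0\rceil$ builds guarantee an improvement, where $b_0=R\sqrt{2k/\delta^3}$, and $b_0-(4R/\delta)\sqrt{b_0}$ builds do not. Below the threshold, every deterministic algorithm receives identical Fock matrices from two problems whose solutions lie on opposite sides of the prediction. No choice of loss or damping helps, and neither does differentiating through the solver. With no bound on the error, the threshold is asymptotically $\sqrt{k/\delta}$. The optimal teacher rests on a sharp inequality for the bias of a spectral projector. Up to a constant factor, the same budget suffices for smooth functionals with a fixed stability margin. By contrast, damping and DIIS need at least order $\sqrt{k/\delta}\,\log(k/\delta)$ builds even on the linearized problem.

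## 1 Introduction

Neural networks can predict the Kohn–Sham Hamiltonian of a molecule, but converged training labels are expensive. On-policy self-distillation (OPSD; Anonymous, 2026) replaces them with corrections. A teacher applies a few self-consistent field (SCF) cycles to the model's prediction, and the model fits the result.

The analysis of OPSD leaves the budget of this teacher open. Its Theorem 1 shows that one cycle suffices for the linearized SCF map if the learner fits in the response metric. Its Appendix C.7 shows that another metric can make the same iteration diverge. Its Theorems 2 and 4 allow a nonlinear teacher, but assume that the teacher reduces the error.

In this paper we ask how many Fock builds are needed to guarantee **any improvement at all**. One might expect the answer to be one. A Fock build is the gradient of the energy, and one gradient is enough to lower a convex energy or to approach its minimizer. However, the minimizer is a density, and the model predicts a Hamiltonian. The response that links the two depends on the true orbital energies, which are part of what the model gets wrong.

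We show that this uncertainty has a sharp price. To leading order, each Fock build enlarges the set of correctable errors by the same radius,

$$\sqrt{\delta^3/(2k)}.$$

We construct a teacher that attains this radius (§3) and prove that no deterministic algorithm does better (§4). The lower bound of Anonymous (2026) concerns scalar rewards and excludes methods that differentiate through the solver. Ours allows full matrix feedback and covers those methods (§5). Related work is discussed in Appendix B, and all proofs are in Appendix C.

## 2 Preliminaries

**The SCF problem.** We work with real symmetric $B\times B$ matrices in an orthonormal basis. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. The *gap* of $H$ is $\epsilon_{n_{\rm occ}+1}-\epsilon_{n_{\rm occ}}$. When it is positive, the density $P(H)$ is twice the projector onto the $n_{\rm occ}$ lowest orbitals. A *Fock build* is one evaluation of the energy gradient $F$. A *solution* is a matrix $H^\star$ with positive gap such that $H^\star=F(P(H^\star))$.

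**Hartree-type problems.** Except in Theorem 4, we take

$$F(P)=H_{\rm core}+\mathcal KP,\qquad 0\preceq\mathcal K\preceq k\,\mathrm I,$$

where $\mathcal K$ is a self-adjoint operator on symmetric matrices. Kohn–Sham theory without exchange and correlation has this form. The map $H\mapsto P(H)$ remains fully nonlinear.

**Predictions.** Let $\hat H$ be a prediction with gap at least $\delta$ and density $\hat P$. An error $e'$ changes the density by $u(e')=P(\hat H-e')-\hat P$. The true error, the true density change and the residual are

$$e=\hat H-H^\star,\qquad u=u(e),\qquad r=\hat H-F(\hat P)=e+\mathcal Ku .$$

The derivative of $u(\cdot)$ at zero is the response operator $\chi$. In the eigenbasis of $\hat H$, it multiplies each occupied–virtual entry by $2/|\hat\epsilon_i-\hat\epsilon_j|$ and sets the other entries to zero. For an error bound $R$, we write

$$t=\frac{2R}{\delta},\qquad b_0=R\sqrt{\frac{2k}{\delta^3}}=t\sqrt{\frac{k}{2\delta}} .$$

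**Definition 1 (Improving teacher).** A *teacher with $b$ builds* is a deterministic algorithm that receives $\hat H,n_{\rm occ},\delta,k,R$, evaluates $F$ at $b$ adaptively chosen symmetric matrices, and returns a symmetric matrix $H^+$. All other computation is free. The teacher is *improving* if

$$\|H^+-H^\star\|<\|\hat H-H^\star\|$$

for every basis size, every problem, and every $\hat H$ with gap at least $\delta$ and $0<\|\hat H-H^\star\|_2\le R$. Let $b^\star(R)$ be the least $b\ge1$ for which an improving teacher exists.

The teacher does not see the network. Builds that it remembers from earlier rounds count toward $b$.

## 3 A teacher with the optimal budget

It is enough to find a direction $d$ with $\langle d,e\rangle>0$, because a short step along $-d$ then lowers the error. We obtain $d$ in two stages.

### 3.1 Filtering the residual

Let $T_b$ and $U_{b-1}$ be the Chebyshev polynomials of the first and second kind. Define

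$$\alpha(x)=\frac{1-T_b(1-2x)}{2b^2x},\qquad \sigma(x)=\frac{U_{b-1}(1-2x)}{b},\qquad g(x)=\frac{1+\alpha(x)-2(1-x)\sigma(x)}{x}.$$

Since $\alpha(0)=\sigma(0)=1$, all three are polynomials of degree at most $b-1$. The first build gives $r$, and each later build applies $\mathcal K$ once through $\mathcal KY=F(\hat P+Y)-F(\hat P)$. Thus $b$ builds give

$$a=\alpha(\mathcal K/k)\,r,\qquad d_0=k^{-1}g(\mathcal K/k)\,r .$$

The function

$$\phi(e')=\langle a-e',u(e')\rangle-\frac{b^2}{k}\|a\|^2$$

can then be evaluated without further builds.

**Lemma 1 (Filter inequality).** *The true error satisfies $\langle d_0,e\rangle+\phi(e)\ge\|e\|^2/k$.*

### 3.2 Bounding the nonlinear term

Suppose a matrix $\ell$ satisfies

$$\phi(e')\le\langle\ell,e'\rangle\quad\text{whenever }\|e'\|_2\le R\text{ and }\hat H-e'\text{ has a positive gap}.\tag{1}$$

Lemma 1 then gives $\langle d_0+\ell,e\rangle\ge\|e\|^2/k$.

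> **Algorithm 1**
> 1. Build $r=\hat H-F(\hat P)$. If $r=0$, return $\hat H$.
> 2. Use $b-1$ more builds to form $a$ and $d_0$.
> 3. Choose $\ell$ satisfying (1), and set $d=d_0+\ell$.
> 4. Return $H^+=\hat H-\eta d$, where $\eta=\|r\|^2\big/\big(k(1+4k/\delta)^2\|d\|^2\big)$.

**Proposition 1 (Three teachers).** *Condition (1) holds*

- *(a) for some $\ell$, if $R<\delta/2$ and $b\ge b_0$;*
- *(b) for $\ell=\chi a$, if $R<\delta/2$ and $b\ge b_0/\sqrt{1-R/\delta}$;*
- *(c) for $\ell=0$ and every $R\le\infty$, if $b\ge\sqrt{k/\delta}$.*

*In each case Algorithm 1 is improving. In cases (b) and (c), it contracts the error by a factor $q<1$ that depends only on $b,k,\delta$.*

The matrix in (a) comes from a separation argument, whereas (b) and (c) are explicit. For one build, (b) reads $d=(\chi+2/k)\,r$, which is the response weighting plus a small entrywise term.

## 4 Theoretical results

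Our main result shows that the budget of Algorithm 1 is optimal, including its constant.

**Theorem 1 (Fock builds needed for any improvement).** *For $0<R<\delta/2$,*

$$b_0-2t\sqrt{b_0}\;<\;b^\star(R)\;\le\;\lceil b_0\rceil .$$

*With no bound on the error, $b^\star(\infty)\le\lceil\sqrt{k/\delta}\,\rceil$, and $b^\star(\infty)/\sqrt{k/\delta}\to1$ as $k/\delta\to\infty$.*

For large budgets, $b^\star/b_0\to1$ uniformly in $t$. For accurate predictions, $t$ is small, and $b^\star$ equals $\lceil b_0\rceil$ unless $b_0$ lies within $2t\sqrt{b_0}$ above an integer.

The lower bound does not depend on how the error is measured. Below the threshold, a teacher cannot determine its sign.

**Theorem 2 (Opposite errors with identical builds).** *Let $0<R<\delta/2$, $b\ge1$ and $b+2t\sqrt b\le b_0$. There is a prediction $\hat H$ with gap $\delta$ and size $B\le6b(b+1)$ with the following property. For every teacher with $b$ builds, there are two problems that give the same answers to all its calls and have solutions*

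$$\hat H-e\quad\text{and}\quad\hat H+e,\qquad\|e\|_2=R .$$

*Moreover, the teacher's correction $H^+-\hat H$ is orthogonal to $e$.*

In any norm, the two errors of $H^+$ sum to at least twice the norm of $e$. Hence at least one of them has not decreased.

The upper bound rests on a perturbation inequality. Errors with mean zero can produce a density change with nonzero mean, because $P(\cdot)$ is nonlinear. This bias is what allows opposite errors to share a residual.

**Theorem 3 (Sharp bias of the density).** *Let $\hat H$ have gap at least $\delta$. Let $e'$ be a finitely supported random symmetric matrix with $\mathbb Ee'=0$ and $\|e'\|_2\le R<\delta/2$. Then*

$$\|\mathbb E\,u(e')\|^2\le\frac{8R^2}{\delta^3}\,\mathbb E\langle e',u(e')\rangle .$$

*The constant is optimal for every $R$ and $\delta$.*

We next allow exchange–correlation terms, so the energy need not be quadratic or convex. Let $\mathcal D=\{P:0\preceq P\preceq2I,\ \operatorname{Tr}P=2n_{\rm occ}\}$ be the set of physical densities.

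**Theorem 4 (General functionals).** *Consider energies $\mathcal E$ whose gradient $F$ is $k$-Lipschitz on $\mathcal D$ and for which $\mathcal E+\frac{k_-}{2}\|\cdot\|^2$ is convex on $\mathcal D$, where $0\le k_-\le k$ is known. Suppose $\mu=1-2k_-/\delta>0$ and $0<t\le\mu/2$. Then there is an improving teacher with $\lceil13\,b_0/\sqrt\mu\,\rceil$ builds, all at densities in $\mathcal D$.*

Here $\mu$ is the lower bound on the stability margin in Appendix C.6 of Anonymous (2026). This class contains the Hartree-type problems, so for fixed $\mu$ its optimal budget is $\Theta(1+b_0)$.

## 5 Consequences for self-distillation

**The threshold governs learning.** Let a learner project the target onto an affine prediction family that contains $H^\star$. Projection does not increase the distance to $H^\star$, so an improving teacher improves every such learner. Below the threshold, take the family $\hat H+\mathbb Re$ from Theorem 2. It contains the solution, but the projected correction is zero. The learner therefore stays at $\hat H$ in every round.

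**Changing the loss does not help.** The gradient of a loss with respect to the prediction defines a teacher, namely $H^+=\hat H-\nabla\mathcal L(\hat H)$. Theorem 2 thus applies to every loss whose gradient can be computed from $b$ builds. Backpropagating through a build applies $\mathcal K$ once more, so self-consistency training (Zhang et al., 2024) has $b=2$. Once $b_0\ge5$, its loss has a spurious stationary point on some line through the solution of a convex problem.

**Standard solvers are far from optimal teachers.** Call a teacher *mixing* if each input to the SCF map, and the final output, is an affine combination of $\hat H$ and the earlier Fock matrices. The coefficients may be chosen in any way. This covers damping and DIIS (Pulay, 1980), as well as the clipping and rejection steps of OPSD.

**Theorem 5 (Mixing teachers).** *Let $\Lambda=2k/\delta>1$, and suppose*

$$2b+1<\sqrt\Lambda\,\log\frac{\Lambda-1}{2\sqrt\Lambda}.$$

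*There is a problem whose solution has gap $\delta$, and an error $e\ne0$, with the following property. On the SCF map linearized at that solution, every mixing teacher with $b$ builds returns a correction orthogonal to $e$.*

Mixing therefore needs at least $(\frac14-o(1))\sqrt\Lambda\log\Lambda$ builds for infinitesimal errors. Algorithm 1 needs one build for such errors and $\lceil\sqrt{\Lambda/2}\,\rceil$ for arbitrary ones.

## 6 Conclusion

To leading order, improving a predicted Hamiltonian costs $R\sqrt{2k/\delta^3}$ Fock builds. One build suffices up to an error of order $\delta^{3/2}k^{-1/2}$, which is far below the gap when the interaction is strong. The budget per correction should therefore depend on the error of the model and on the gap of the molecule.

These are worst-case results for deterministic teachers, and we do not claim that the hard instances arise from actual molecules. For $\delta/2\le R<\infty$, monotonicity in $R$ determines the asymptotic threshold only within a factor $\sqrt2$. We have not optimized the contraction factor or tested Algorithm 1 in training.

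# Appendix

## A Notation

The table lists the symbols shared across sections. All others are local to the subsection that defines them.

| Symbol | Meaning |
|---|---|
| $\delta$, $k$, $R$ | Bounds on the predicted gap, the kernel norm and the spectral-norm error |
| $t$, $b_0$ | $2R/\delta$ and $R\sqrt{2k/\delta^3}$ |
| $e$, $u$, $r$ | Hamiltonian error, density change and residual |
| $\chi$ | Response operator of the prediction |
| $a$, $d_0$, $\phi$, $\ell$ | Filtered residuals, the nonlinear term and its linear majorant |

## B Related work

**SCF convergence.** Liu et al. (2014) prove convergence under a sufficiently large gap. Cancès et al. (2021) derive asymptotic rates for damped SCF near a solution. Theorem 3 of Anonymous (2026) gives a contraction on an unspecified ball, in a norm that depends on the solution. Optimal damping lowers the energy from any start (Cancès & Le Bris, 2000), which need not lower the Hamiltonian error. These works analyze particular iterations. We know of no earlier lower bound on the cost of a single improvement.

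**Losses for Hamiltonian models.** Anonymous (2026) and Sun et al. (2026) study how a loss weights the blocks of the error. Theorem 2 concerns the information available before a label-free loss is chosen.

**Oracle complexity.** Resisting oracles, tridiagonal hard instances and Chebyshev filters are classical (Nemirovsky, 1992; Nesterov, 2004), and we use all three. Sharp bounds are known for the objective value and the distance to a minimizer (Drori, 2017; 2026; Drori & Taylor, 2022). In those problems the first call already gives progress. Here $H^\star$ is the gradient at a constrained minimizer, and the guaranteed progress is zero until the threshold. Our upper bounds are in the spirit of Solodov & Svaiter (1999), who turn an inexact proximal step into a separating hyperplane. Theorem 5 combines the two-subspace model (Halmos, 1969) with the convexity argument used to study GMRES stagnation (Faber et al., 1996).

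**Spectral projectors.** Koltchinskii & Lounici (2016) bound the linearization remainder of a projector by a constant times $(R/\delta)^2$ in operator norm, and they expand its bias for sample covariances. Jirak & Wahl (2022) give expansions under weighted perturbations. Theorem 3 bounds the bias relative to $\mathbb E\langle e',u(e')\rangle$, with a dimension-free and optimal constant.

## C Proofs

### C.1 The filter inequality

*Proof of Lemma 1.* For $x=\sin^2\theta$, we have $\alpha=\sin^2(b\theta)/(b^2\sin^2\theta)$ and $\sigma=\sin(2b\theta)/(b\sin2\theta)$. Hence

$$\alpha-b^2x\alpha^2=\alpha\cos^2(b\theta)=(1-x)\sigma^2 .$$

Take real numbers $\varepsilon,v$, let $0<x\le1$, and put $\rho=\varepsilon+xv$. Substituting $xv=\rho-\varepsilon$ and the definition of $g$ gives

$$x\big[g\rho\varepsilon+(\alpha\rho-\varepsilon)v-b^2\alpha^2\rho^2-\varepsilon^2\big]=(1-x)(\sigma\rho-\varepsilon)^2\ge0 .$$

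The bracket is therefore nonnegative, and by continuity it is also nonnegative at $x=0$. Apply this to the coordinates $\varepsilon,v,\rho$ of $e,ku,r$ in an orthonormal eigenbasis of $\mathcal K/k$. Summing and dividing by $k$ proves the lemma. □

### C.2 Two bounds on the density change

In this subsection and the next, $e$ denotes any error for which $H=\hat H-e$ has a positive gap, and $u=u(e)$. Put $Z=I-\hat P$ and $S=I-P(H)$. Both are symmetric involutions, and

$$u=Z-S,\qquad \operatorname{Tr}u=0,\qquad \|u\|^2=2\operatorname{Tr}(Zu).$$

We use an eigenbasis of $\hat H$. In it $Z=\operatorname{diag}(z_i)$, with $z_i=-1$ on occupied and $z_i=1$ on virtual orbitals. The two diagonal blocks of $Zu$ are $I+S_{\rm oo}$ and $I-S_{\rm vv}$, so they are positive semidefinite.

The first bound is the standard curvature inequality (Vu & Lei, 2013).

**Lemma 2.** *If $H$ has gap $\delta'$, then $\langle e,u\rangle\ge\frac14(\delta+\delta')\|u\|^2$. In particular, $\langle e,u\rangle\ge\frac12(\delta-R)\|u\|^2$ if $\|e\|_2\le R$.*

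*Proof.* Let $\epsilon_0$ be the midpoint of the gap of $\hat H$. Then

$$\langle\hat H,u\rangle=\sum_i|\hat\epsilon_i-\epsilon_0|\,z_iu_{ii}\ge\frac\delta2\operatorname{Tr}(Zu)=\frac\delta4\|u\|^2 .$$

Exchanging the two matrices gives $-\langle H,u\rangle\ge\frac{\delta'}4\|u\|^2$. Add the two inequalities. The second claim follows from Weyl's inequality $\delta'\ge\delta-2R$. □

**Normalization.** Now let $\|e\|_2\le R<\delta/2$. Shift and scale so that $\delta=2$ and $\epsilon_0=0$. Then $R=t<1$, $|\hat H|=\hat HZ\succeq I$, and $|H|=HS\succeq(1-t)I$. Expanding $eu=\hat Hu-H(Z-S)$ gives

$$eu=\hat Hu+|H|-HZ.\tag{2}$$

The diagonal blocks of $|H|-HZ$ are $(|H|+H)_{\rm oo}$ and $(|H|-H)_{\rm vv}$. They are also positive semidefinite.

**Lemma 3.** *If $\|e\|_2\le R<\delta/2$, then $\|u-\chi e\|\le t\|u\|$.*

*Proof.* Since $\|eu\|\le t\|u\|$, it suffices to show $\|u-\chi e\|\le\|eu\|$.

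Let $Y$ be a diagonal block of $Zu$. By (2), the same block of $eu$ is $|\hat H|Y$ plus a positive semidefinite matrix. Its inner product with $Y$ is at least $\|Y\|^2$, so its norm is at least $\|Y\|$. This is the norm of the corresponding block of $u-\chi e$.

For $i$ occupied and $j$ virtual, $H_{ij}=-e_{ij}$, so (2) gives

$$(eu)_{ji}-(eu)_{ij}=(\hat\epsilon_j-\hat\epsilon_i)\,(u-\chi e)_{ij}.$$

As $\hat\epsilon_j-\hat\epsilon_i\ge2$, we obtain $(eu)_{ij}^2+(eu)_{ji}^2\ge2(u-\chi e)_{ij}^2$. Summing all contributions proves the claim. □

### C.3 The bias inequality

*Proof of Theorem 3.* We keep the normalization above and write $e$ for the random error. Define

$$V=\mathbb Eu,\qquad y=\operatorname{Tr}(ZV),\qquad G=\mathbb E|H|-|\hat H|,\qquad M=\mathbb E[eu].$$

The claim becomes $\|V\|^2\le t^2\operatorname{Tr}M$. Averaging (2) gives $M=\hat HV+G$. By Appendix C.2, the diagonal blocks of $ZV$ and of $G$ are positive semidefinite. In particular,

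$$\operatorname{Tr}M\ge y+\operatorname{Tr}G.\tag{3}$$

Write $\hat H=Z+D$, where $D=\operatorname{diag}(z_io_i)$ and $o_i\ge0$. Put $o_{ij}=(o_i+o_j)/2$, and let $N$ be the symmetric part of $G+DV$. Then

$$|G_{ij}|\le|N_{ij}|+o_{ij}|V_{ij}|.\tag{4}$$

*(a) A lower bound on $y$.* Since $\mathbb Ee=0$, we have $M=\mathbb E[e(u-V)]$. Therefore

$$\|M\|^2\le t^2\,\mathbb E\|u-V\|^2=t^2\big(2y-\|V\|^2\big).$$

On the other hand, $M=ZV+(G+DV)$ gives

$$\|M\|^2=\|V\|^2+2\langle ZV,G\rangle+2\sum_{ij}o_{ij}V_{ij}^2+\|G+DV\|^2 .$$

The term $\langle ZV,G\rangle=\sum_{ij}\frac12(z_i+z_j)V_{ij}G_{ij}$ involves only the diagonal blocks, so it is nonnegative. The last term is at least $\|N\|^2$. Hence

$$2t^2y\ge\sum_{ij}\big[(1+t^2+2o_{ij})V_{ij}^2+N_{ij}^2\big].\tag{5}$$

*(b) A lower bound on $\operatorname{Tr}G$.* The matrix $H-(1-t)S$ has absolute value $|H|-(1-t)I$. Let $\Gamma=|\hat H|-(1-t)I=\operatorname{diag}(t+o_i)$. Averaging $|H|-(1-t)I\succeq\mp(H-(1-t)S)$ shows that

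$$A_\pm=\Gamma+G\pm\big(Z\Gamma+(1-t)V\big)\succeq0 .$$

The Cauchy matrix $C_{ij}=1/(\Gamma_{ii}+\Gamma_{jj})=1/(2(t+o_{ij}))$ is positive semidefinite. By the Schur product theorem, $\sum_{ij}C_{ij}(A_+)_{ij}(A_-)_{ij}\ge0$. Expanding this sum gives

$$\operatorname{Tr}G\ge(1-t)y+\sum_{ij}\frac{(1-t)^2V_{ij}^2-G_{ij}^2}{2(t+o_{ij})}.$$

By (4) and Cauchy–Schwarz, $G_{ij}^2\le(t+o_{ij})(N_{ij}^2/t+o_{ij}V_{ij}^2)$. We also have $t^2/(t+o_{ij})\ge t-o_{ij}$ and $(1-t)^2+t^2\le1$. Thus

$$2t^2\operatorname{Tr}G\ge2t^2(1-t)y+\sum_{ij}\big[\big(t(1-t)^2-o_{ij}\big)V_{ij}^2-tN_{ij}^2\big].\tag{6}$$

*(c) Combining the bounds.* Insert (6) into (3), and apply (5) to the resulting term $(2-t)\,2t^2y$. Since $(2-t)(1+t^2)+t(1-t)^2=2$,

$$2t^2\operatorname{Tr}M\ge\sum_{ij}\big[\big(2+(3-2t)o_{ij}\big)V_{ij}^2+(2-2t)N_{ij}^2\big]\ge2\|V\|^2 .$$

Undoing the scaling gives the constant $2t^2/\delta=8R^2/\delta^3$. Its optimality is shown in Appendix C.6. □

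### C.4 The upper bounds

*Proof of Proposition 1.* (a) The function $\phi$ is bounded on the ball $\|e'\|_2\le R$. Let $\bar\phi(x)$ be the supremum of $\mathbb E\phi(e')$ over finitely supported distributions on this ball with mean $x$. Then $\bar\phi$ is finite, concave and at least $\phi$. For a distribution with mean zero and $V=\mathbb Eu(e')$, Theorem 3 gives

$$\mathbb E\phi(e')\le\|a\|\|V\|-\frac{\delta^3}{8R^2}\|V\|^2-\frac{b^2}{k}\|a\|^2 .$$

The right side is nonpositive when $b^2\ge2kR^2/\delta^3$, so $\bar\phi(0)\le0$. Zero is an interior point of the ball, so $\bar\phi$ has a supergradient there. Let $\ell$ be the one of least norm. It satisfies (1) and is determined without further builds.

(b) The operator $\chi$ is self-adjoint. Writing $u'=u(e')$, completing the square in $a$, and using Lemmas 2 and 3, we obtain

$$\phi(e')-\langle\chi a,e'\rangle\le\frac{k}{4b^2}\|u'-\chi e'\|^2-\langle e',u'\rangle\le\Big(\frac{kt^2}{4b^2}-\frac{\delta-R}{2}\Big)\|u'\|^2\le0 .$$

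(c) In the same way, $\phi(e')\le\big(\frac{k}{4b^2}-\frac\delta4\big)\|u'\|^2\le0$.

*The step size.* Let $e\ne0$. If $r=0$, then $0=\langle r,u\rangle\ge\frac\delta4\|u\|^2$, which forces $u=0$ and $e=0$. Hence $r\ne0$. Also $d\ne0$, because $\langle d,e\rangle\ge\|e\|^2/k$.

Lemma 2 gives $\|u\|\le4\|e\|/\delta$, so $\|r\|\le(1+4k/\delta)\|e\|$. Therefore $0<\eta\|d\|^2\le\|e\|^2/k$, and

$$\|H^+-H^\star\|^2=\|e-\eta d\|^2\le(1-\eta/k)\|e\|^2 .$$

In cases (b) and (c), $0\le\alpha\le1$ on $[0,1]$ gives $\|d\|\le(\max_{[0,1]}|g|/k+2/\delta)\|r\|$. This bounds $\eta$ from below in terms of $b,k,\delta$. □

Parts (a) and (c) prove the upper bounds in Theorem 1.

### C.5 Hiding an error from the teacher

We first need projectors that look like multiples of the identity to a given set of measurements.

**Lemma 4.** *Let $p=2^{-l}$ with $l\ge1$, and let $m$ be a power of two with $2pm\ge n+1\ge2$. For any linear functionals $\lambda_1,\dots,\lambda_n$ on symmetric $m\times m$ matrices, there is an orthogonal projector $\Pi$ of rank $pm$ with $\lambda_i(\Pi-pI)=0$ for all $i$.*

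*Proof.* Let $m'\ge2$ be a power of two. Karasev (2010) proves that the Grassmannian of $m'/2$-planes in $\mathbb R^{m'}$ has homological $\mathbb Z_2$-index $m'-1$ under orthogonal complement. Hence every continuous odd map from it to $\mathbb R^{m'-1}$ has a zero. The map $\Pi\mapsto(\lambda_i(\Pi-I/2))_i$ is odd, so some half-dimensional projector halves every $\lambda_i(I)$. Repeat the argument inside its range, for $l$ halvings in total. □

Topology is used only to keep $m$ small. For $m'\ge2^{n+1}$, one can instead take $\Pi=(I+J)/2$, where $J$ is a unit combination of $n+1$ anticommuting real symmetric involutions, chosen in the common kernel of the $\lambda_i$.

From now on, $Z=\operatorname{diag}(-1,1)$ and $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. A *two-level pair* consists of a weight $p=2^{-l}$ and nonzero traceless symmetric $2\times2$ matrices $h_1,h_2$ with $(1-p)h_1+ph_2=\frac\delta2Z$. Put $e_i=\frac\delta2Z-h_i$ and $u_i=Z-\operatorname{sgn}h_i$. With $\mathbb E$ denoting the average with weights $1-p$ and $p$, define

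$$\beta=\mathbb E\langle X/\sqrt2,u_i\rangle,\qquad c=\mathbb E\langle e_i,u_i\rangle,\qquad\nu=\mathbb E\|e_i\|^2 .$$

We assume $\beta\ne0$, which implies $c>0$ by Lemma 2.

**Proposition 2 (From two levels to a hard instance).** *Suppose a two-level pair satisfies*

$$\frac{4c}{\beta^2}\,b^2+\frac{2\nu}{c}\,b\le k .\tag{7}$$

*Let $m$ be a power of two with $2pm\ge b+2$, and let $\hat H=\frac\delta2\operatorname{diag}(-I_{bm},I_{2bm})$ with $n_{\rm occ}=bm$. For every teacher with $b$ builds, there is a problem with solution $\hat H-e$ such that $\|e\|_2=\max_i\|e_i\|_2$ and $\langle H^+-\hat H,e\rangle=0$. If $p=\frac12$, a second problem gives the same answers and has solution $\hat H+e$.*

*Proof. (a) A tridiagonal chain.* Define the symmetric $b\times b$ matrix $T$ by

$$v^\top Tv=\tfrac12v_1^2+\tfrac14\sum_{j<b}(v_j-v_{j+1})^2+\tfrac12v_b^2 .$$

It satisfies $0\preceq T\preceq I$. Let $f_1,\dots,f_b$ be the standard basis, and let $w_j=(2j-1)/b$. Direct calculation gives

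$$T\mathbf 1=\tfrac12(f_1+f_b),\qquad Tw=f_b .$$

Set $\kappa=4b^2c/\beta^2$.

*(b) Answering the calls.* Split the occupied space into orthogonal $m$-dimensional subspaces $O_1,\dots,O_b$. Write the $j$th query as $\hat P+y_j$.

On receiving it, choose an $m$-dimensional virtual subspace $W_j$ orthogonal to $W_1,\dots,W_{j-1}$ and to $y_1O_j,\dots,y_jO_j$. These are at most $(2b-1)m$ constraints in dimension $2bm$, so $W_j$ exists. Identify $O_j\oplus W_j$ with $\mathbb R^2\otimes\mathbb R^m$, and let $q_j=X\otimes I_m/\sqrt{2m}$ on this block and zero elsewhere. The $q_j$ are orthonormal, and $\langle q_j,y_i\rangle=0$ for $i\le j$.

Let $Qv=\sum_jv_jq_j$ and $r=\frac12\kappa\sqrt m\,\beta\,q_1$. Answer the $j$th call with

$$\hat H-r+\kappa\,QTQ^\top y_j .\tag{8}$$

Whatever the later choices are, $Q^\top y_j$ vanishes in positions $j,\dots,b$. Since $T$ is tridiagonal, (8) depends only on $q_1,\dots,q_j$, which are already fixed.

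*(c) Choosing the error.* After the teacher returns $H^+$, define $e$ on block $j$ by

$$e_1\otimes(I-\Pi_j)+e_2\otimes\Pi_j=(e_2-e_1)\otimes(\Pi_j-pI),$$

and let $e$ vanish elsewhere. By Lemma 4 with $n=b+1$, we can choose $\Pi_j$ of rank $pm$ so that each block is orthogonal to $y_1,\dots,y_b$ and to $H^+-\hat H$.

On block $j$, the matrix $\hat H-e$ equals $h_1\otimes(I-\Pi_j)+h_2\otimes\Pi_j$. Thus $\hat H-e$ is invertible and has exactly $bm$ negative eigenvalues. Its density change $u$ equals $u_1\otimes(I-\Pi_j)+u_2\otimes\Pi_j$ on block $j$. Consequently,

$$Q^\top e=0,\qquad Q^\top u=\sqrt m\,\beta\,\mathbf 1,\qquad\langle e,u\rangle=bmc,\qquad\|e\|^2=bm\nu .$$

*(d) Choosing the kernel.* Let $\lambda=\beta/(2b\sqrt m\,c)$ and $\tilde Qv=Qv-\lambda(w^\top v)\,e$. Define

$$\mathcal K=\kappa\,\tilde QT\tilde Q^\top,\qquad F(P)=\hat H-r+\mathcal K(P-\hat P).$$

The kernel is positive semidefinite. Since $\tilde Q^\top\tilde Q=I+\lambda^2\|e\|^2ww^\top$ and $w^\top Tw=w_b<2$, its operator norm is at most

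$$\kappa\big(1+2\lambda^2\|e\|^2\big)=\frac{4b^2c}{\beta^2}+\frac{2b\nu}{c}\le k .$$

The problem reproduces the answers (8). Indeed, $\tilde Q^\top y_j=Q^\top y_j$ and $w^\top TQ^\top y_j=\langle q_b,y_j\rangle=0$, so $\mathcal Ky_j=\kappa QTQ^\top y_j$.

Finally,

$$T\tilde Q^\top u=\sqrt m\,\beta\,T\big(\mathbf 1-\tfrac12w\big)=\tfrac12\sqrt m\,\beta\,f_1 .$$

Using $w_1=1/b$, we obtain $\mathcal Ku=r-\frac{\kappa\beta^2}{4b^2c}\,e=r-e$. Hence $F(\hat P+u)=\hat H-e$, and $\hat H-e$ is a solution.

If $p=\frac12$, repeat (c) and (d) with $I-\Pi_j$ in place of $\Pi_j$. This replaces $e$ by $-e$ and leaves (8) unchanged. □

### C.6 The lower bounds

Identify $xZ+yX$ with the complex number $x+iy$. The inner product becomes $2\operatorname{Re}(\zeta\bar\zeta')$, the spectral norm becomes $|\zeta|$, and the matrix sign becomes $\zeta/|\zeta|$.

*Proof of Theorem 2.* For $0<\gamma\le\frac12$, put

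$$s=\gamma t^2(1-t^2),\qquad A=\sqrt{1+s},\qquad D=\sqrt{t^2-s},\qquad\zeta=AD+i\sqrt{s(1-D^2)} .$$

Then $|\zeta|=t$ and $|1\pm\zeta|=A\pm D$. Take $p=\frac12$ and $h_{1,2}=\frac\delta2(1\pm\zeta)$, so that $\|e_i\|_2=R$. The signs of $h_1$ and $h_2$ have half-sum $(A-D\zeta)/(A^2-D^2)$ and half-difference $(A\zeta-D)/(A^2-D^2)$. It follows that

$$\beta^2=\frac{2D^2s(1-D^2)}{(A^2-D^2)^2},\qquad c=\frac{\delta As}{A^2-D^2},\qquad\nu=\frac{\delta^2t^2}{2}.$$

Substitute $A^2-D^2=(1-t^2)(1+2\gamma t^2)$ and $1-D^2=(1-t^2)(1+\gamma t^2)$ to obtain

$$\frac{4c}{\beta^2}=\frac{2\delta}{t^2}\cdot\frac{A(1+2\gamma t^2)}{(1+\gamma t^2)(1-\gamma+\gamma t^2)}\le\frac{2\delta}{t^2}\cdot\frac{1+\gamma/8}{1-\gamma}\le\frac{2\delta}{t^2}\Big(1+\frac94\gamma\Big).\tag{9}$$

The first inequality uses $A\le1+\gamma/8$, $1+2\gamma t^2\le(1+\gamma t^2)^2$ and $(1-\gamma)(1+\gamma t^2)\le1-\gamma+\gamma t^2$. Similarly,

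$$\frac{2\nu}{c}=\frac{\delta(1+2\gamma t^2)}{A\gamma}\le\frac{2\delta}{\gamma}.$$

Choose $\gamma=t/(2\sqrt b)$. The left side of (7) is then at most

$$\frac{2\delta}{t^2}\Big(b^2+\frac{25}{8}\,t\,b^{3/2}\Big)\le\frac{2\delta}{t^2}\big(b+2t\sqrt b\big)^2\le\frac{2\delta}{t^2}\,b_0^2=k .$$

Apply Proposition 2 with the least power of two $m\ge b+2$. This gives $B=3bm\le6b(b+1)$. □

*Optimality in Theorem 3.* The same pair has $\|\mathbb Eu_i\|^2\ge\beta^2$. By (9), $\beta^2/c\to2t^2/\delta=8R^2/\delta^3$ as $\gamma\to0$. □

*Lower bounds in Theorem 1.* If $1\le b\le b_0-2t\sqrt{b_0}$, then $b+2t\sqrt b\le b_0$. By Theorem 2, no teacher with $b$ builds is improving.

For $R=\infty$, take $h_1=\rho(\cos\theta+i\sin\theta)$ with $0<\theta<\pi/2$, and $h_2=(\delta/2-(1-p)h_1)/p$. As $\rho\downarrow0$,

$$c\to(1-p)\delta(1-\cos\theta),\qquad\beta^2\to2(1-p)^2\sin^2\theta,\qquad\frac{4c}{\beta^2}\to\frac{2\delta}{(1-p)(1+\cos\theta)} .$$

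Given $\varepsilon>0$, fix $p$, $\theta$ and then $\rho/\delta$ so small that $4c/\beta^2\le(1+\varepsilon)\delta$. For this pair $2\nu/c=C_\varepsilon\delta$, where $C_\varepsilon$ depends only on $\varepsilon$. A correction orthogonal to $e$ does not lower the error, so Proposition 2 excludes every $b$ with $(1+\varepsilon)b^2+C_\varepsilon b\le k/\delta$. Let $k/\delta\to\infty$ and then $\varepsilon\to0$. □

### C.7 General functionals

*Proof of Theorem 4.* Let $\gamma=k_-t/2$. On the convex set $\mathcal C=\mathcal D-\hat P$, define

$$f(y)=\mathcal E(\hat P+y)-\langle\hat H,y\rangle+\big(\tfrac12k_-+\gamma\big)\|y\|^2 .$$

Then $f-\gamma\|\cdot\|^2$ is convex, $\nabla f$ is Lipschitz with constant $L=5k/2$, and $\nabla f(u)=-e+(k_-+2\gamma)u$.

*(a) Accelerated steps.* We use the scheme of Auslender & Teboulle (2006). Let $\tau_j=j/(2L)$, $A_j=j(j+1)/(4L)$ and $x_0=z_0=0$. For $j=1,\dots,b$, set

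$$y_j=\frac{A_{j-1}x_{j-1}+\tau_jz_{j-1}}{A_j},\qquad z_j=\operatorname{proj}_{\mathcal C}\big(z_{j-1}-\tau_j\nabla f(y_j)\big),\qquad x_j=\frac{A_{j-1}x_{j-1}+\tau_jz_j}{A_j}.$$

Each step uses one build in $\mathcal D$, and the first one returns $r$. Let $f_j$ be the tangent plane of $f$ at $y_j$. Smoothness and $L\tau_j^2\le A_j$ give the first inequality below. Convexity and the optimality of $z_j$ give the second:

$$\begin{aligned}A_jf(x_j)&\le A_{j-1}f_j(x_{j-1})+\tau_jf_j(z_j)+\tfrac12\|z_j-z_{j-1}\|^2\\&\le A_{j-1}f(x_{j-1})+\tau_jf(u)+\tfrac12\|u-z_{j-1}\|^2-\tfrac12\|u-z_j\|^2 .\end{aligned}$$

Write $x=x_b$, $z=z_b$ and $A=A_b\ge b^2/(10k)$. Summing gives $A(f(x)-f(u))\le\langle z,u\rangle-\frac12\|z\|^2$. Combining this with $f(x)-f(u)\ge\langle\nabla f(u),x-u\rangle+\gamma\|x-u\|^2$ yields

$$\langle x,e\rangle+\langle\tilde a,u\rangle\ge\langle e,u\rangle-(k_-+\gamma)\|u\|^2+\gamma\|x\|^2+\frac{\|z\|^2}{2A},\qquad\tilde a=\frac zA-k_-x .$$

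*(b) The direction.* By Lemma 3,

$$|\langle\tilde a,u-\chi e\rangle|\le\frac{\|z\|^2+t^2\|u\|^2}{2A}+\gamma\big(\|x\|^2+\|u\|^2\big).$$

Using Lemma 2 and $k_-<\delta/2$, we obtain

$$\langle x+\chi\tilde a,e\rangle\ge\Big[\frac\delta2\Big(\mu-\frac32t\Big)-\frac{5kt^2}{b^2}\Big]\|u\|^2\ge\frac{\mu\delta}{16}\|u\|^2,$$

because $t\le\mu/2$ and $b^2\ge160\,b_0^2/\mu$. The Lipschitz bound gives $\|r-e\|\le k\|u\|$, so $\langle r,e\rangle\ge\frac12\|e\|^2-\frac12k^2\|u\|^2$. Hence

$$d=x+\chi\tilde a+\frac{\mu\delta}{8k^2}\,r\qquad\text{satisfies}\qquad\langle d,e\rangle\ge\frac{\mu\delta}{16k^2}\|e\|^2 .$$

If $r=0$, then all iterates vanish, so $d=0$ and $e=0$. Otherwise the step-size argument of Appendix C.4 applies, with $\mu\delta/(16k^2)$ in place of the factor $1/k$. □

### C.8 Mixing teachers

*Proof of Theorem 5.* Let $H^\star$ have all occupied energies equal to $-\delta/2$ and all virtual energies equal to $\delta/2$, in a sufficiently large basis. For any kernel, a choice of $H_{\rm core}$ makes it a solution. Let $\Pi_{\rm ov}$ project onto the occupied–virtual entries. The linearized SCF map sends $H^\star+e$ to $H^\star+e-Ae$, where

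$$A=\mathrm I+\Lambda J,\qquad J=(\mathcal K/k)\,\Pi_{\rm ov}.$$

By induction on the calls, a mixing correction lies in $\operatorname{span}\{Ae,\dots,A^be\}$. It suffices to find $\mathcal K$ and $e\ne0$ with $\langle e,A^je\rangle=0$ for $j=1,\dots,b$.

*(a) One plane.* Choose unit matrices $o$ in the range of $\Pi_{\rm ov}$ and $n$ in its kernel. For $c=\cos\theta\in[-1,1]$, let

$$v=\cos\theta\,o+\sin\theta\,n,\qquad\mathcal K=k\langle v,\cdot\rangle v,\qquad e=\cos(\theta/2)\,o+\sin(\theta/2)\,n .$$

Then $J^2=c^2J$ and $\langle e,Je\rangle=c(1+c)/2$. For a polynomial $f(x)=f(0)+xh(x)$, it follows that

$$\psi_f(c):=\langle e,f(J)e\rangle=f(0)+\tfrac12c(1+c)\,h(c^2).$$

*(b) Combining planes.* As $c$ varies, the vectors $(\langle e,A^je\rangle)_{j=1}^b$ form a compact curve. Suppose zero is a convex combination of points on this curve, with weights $p_i$. Place the corresponding instances in mutually orthogonal planes, add their kernels, and take the error $\sum_i\sqrt{p_i}\,e_i$. This instance has the required property.

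*(c) Such a combination exists.* Otherwise, separation gives a real polynomial $f$ of degree at most $b$ with $f(-1/\Lambda)=0$ and $\psi_f>0$ on $[-1,1]$. Normalize $f(0)=\psi_f(0)=1$, so that $h(-1/\Lambda)=\Lambda$. The polynomial

$$w(c)=(1-c)\psi_f(c)-1=\tfrac12c(1-c^2)h(c^2)-c$$

is odd and has degree at most $2b+1$. It is at least $-1$ on $[-1,1]$, so $|w|\le1$ there. Bernstein's growth inequality for such polynomials states that $|w(iy)|\le(y+\sqrt{1+y^2})^{2b+1}\le\exp((2b+1)y)$ for $y>0$. At $y=\Lambda^{-1/2}$ it gives

$$\frac{\Lambda-1}{2\sqrt\Lambda}\le\exp\Big(\frac{2b+1}{\sqrt\Lambda}\Big),$$

which contradicts the hypothesis. □
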